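# Bayesian Optimization for Unknown Cost-Varying Variable Subsets with an Optimal Quality–Cost Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with cost-varying variable subsets (BOCVS), a learner pays to control some inputs of a black-box function while the others are drawn at random. Hoang, Nguyen and Tran (2025) bounded the quality regret and the cost regret over $T$ rounds when the costs are unknown. Neither bound in their main theorem falls below $T^{2/3}$, and the quality bound is at least linear for Matérn-$\nu$ kernels in dimension $d\ge2\nu$. We give an algorithm that improves both bounds, and we prove that its trade-off between them is optimal up to logarithmic factors. Suppose the random inputs have densities bounded above and away from zero. For every family with at least two nonempty control sets, quality regret $T^p$ and cost regret $T^q$ with $p,q<1$ are attainable together, up to logarithms, if and only if

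$$q\ge\tfrac12\qquad\text{and}\qquad p+\kappa\max\{p,q\}\ge1 .$$

For Matérn kernels $\kappa=\frac12-\frac{s}{4\nu+2d}$, where $s$ is the size of the largest control set. For the squared exponential kernel with a positive tolerance, $\kappa=\frac12$. For deterministic inputs, we also prove a matching lower bound for general kernels.

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function from a small number of noisy evaluations. In its usual form, the learner sets every input. Tay et al. (2023) introduced BOCVS, in which the learner pays to set a chosen subset of the inputs and the rest are random. A grower, for example, can regulate a few soil nutrients and leave the others at their natural levels. If a yield within five percent of the best is acceptable, the grower wants the cheapest equipment that delivers it. The difficulty is that this target depends on a best yield that only expensive equipment may reach.

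Hoang et al. (2025) formalized this goal for unknown random costs through a quality regret $R^f_T$ and a cost regret $R^c_T$. Their algorithm explores each of the $m$ control sets $\tau$ times. Up to logarithmic factors, their main theorem states

$$R^f_T\lesssim m\tau+\gamma_T\sqrt T+T\sqrt{\gamma_{m\tau}\gamma_\tau/\tau},\qquad R^c_T\lesssim m\tau+T/\sqrt\tau, \tag{1}$$

where $\gamma$ is the maximum information gain. To our knowledge, this is still the best general guarantee for the problem. It has three limitations. First, the quality bound is sublinear only when $\gamma_T=o(\sqrt T)$. Second, the cost bound is at least $m^{1/3}T^{2/3}$ for every $\tau$. Third, it comes with no lower bound. The lower bound of Sinha et al. (2021) for independent arms does not settle the question, because a cheap control set can reveal the value of an expensive one.

This paper addresses all three. Our contributions are:

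- We give an algorithm with quality regret $\tilde O(T\sqrt{\gamma_\tau/\tau})$ and cost regret $\tilde O(\tau+\sqrt{mT})$. A second mode of the algorithm removes $\tau$ from the cost regret (Theorem 1).
- We show that the first trade-off is optimal for general kernels when the uncontrolled inputs are deterministic (Theorem 3).
- For Matérn and squared exponential (SE) kernels with input densities bounded above and below, we determine all attainable pairs of regret exponents (Theorem 4). The optimal cost exponent is a discontinuous function of the quality exponent.

## 2 Preliminaries

### 2.1 Gaussian Process and Bayesian Optimization

Let $k$ be a continuous positive semidefinite kernel on $\mathcal X=[0,1]^d$ with $k(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and write $k_x=k(x,\cdot)$. The SE kernel is $\exp(-|x-x'|^2/(2l^2))$.

After queries $x_1,\dots,x_N$, the Gaussian process posterior variance with unit regularization is $\langle k_x,(I+W)^{-1}k_x\rangle$, where $W=\sum_jk_{x_j}\otimes k_{x_j}$. The maximum information gain (Srinivas et al. 2010) is

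$$\gamma_N=\max_{x_1,\dots,x_N}\tfrac12\log\det(I+W).$$

It is polylogarithmic for the SE kernel and of order $N^{d/(2\nu+d)}$ for the Matérn-$\nu$ kernel (Janz et al. 2026).

For a positive trace-class operator $W$, the effective dimension is $\operatorname{df}(W)=\operatorname{tr}(W(I+W)^{-1})$. It is monotone in $W$, because $W(I+W)^{-1}=I-(I+W)^{-1}$. For a distribution $\mu$ on $\mathcal X$, we put $\Sigma_\mu=\int k_x\otimes k_x\,d\mu$.

### 2.2 Multi-armed bandits

We learn the costs with the usual confidence index (Auer et al. 2002). Fix $\delta\in(0,1)$ and let $\Lambda=\log(4mT/\delta)$. A control set that has been played $T_i$ times with average cost $\hat c_i$ has index $\hat c_i-\sqrt{\Lambda/(2T_i)}$. The index is $-\infty$ if $T_i=0$. The *cost rule* selects a set of smallest index from a given list of candidates.

## 3 Problem Definition

The learner is given distinct control sets $\mathcal I_1,\dots,\mathcal I_m\subseteq[d]$, a product distribution $\mathcal P=\prod_\ell\mathcal P_\ell$ on $\mathcal X$, a tolerance $\alpha\in[0,1)$, constants $B,\sigma>0$, and a horizon $T$. Let $s=\max_i|\mathcal I_i|$.

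An *action* is a pair $a=(i,z)$ with $z\in[0,1]^{\mathcal I_i}$. It produces a query $X_a$ that equals $z$ on $\mathcal I_i$ and has independent coordinates $X_\ell\sim\mathcal P_\ell$ elsewhere. For $g\in\mathcal H$, define

$$\phi_a=\mathbb E\,k_{X_a},\qquad \bar g(a)=\mathbb E\,g(X_a)=\langle g,\phi_a\rangle,\qquad v(g)=\max_a\bar g(a).$$

The unknown objective satisfies $\|f\|\le B$ and $v(f)\ge0$. In round $t$ the learner picks $a_t=(i_t,z_t)$. It observes the query $x_t$, the value $y_t=f(x_t)+\xi_t$, and a cost. The noise is i.i.d., centered and $\sigma$-sub-Gaussian. The costs of set $i$ are i.i.d. in $[0,1]$ with unknown mean $c_i$. Noise, costs and random inputs are independent.

The acceptable sets form $\mathcal C_*=\{i:\max_z\bar f(i,z)\ge(1-\alpha)v(f)\}$, and $i^*$ is a cheapest one. With $\Delta_i=(c_i-c_{i^*})_+$, the two regrets of Hoang et al. are

$$R^f_T=\sum_{t=1}^T\big((1-\alpha)v(f)-\bar f(a_t)\big),\qquad R^c_T=\sum_{t=1}^T\Delta_{i_t}.$$

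A pair $(Q,C)\in[1,T]^2$ is *achievable* if some algorithm has $\Pr(R^f_T\le Q,\ R^c_T\le C)\ge3/4$ for every admissible objective, noise law and cost laws.

**Discussion.** In $R^f_T$, good rounds can cancel bad ones. Let $R^{f,+}_T\ge R^f_T$ be the sum of the positive parts of its terms. Our upper bounds hold for $R^{f,+}_T$ and our lower bounds hold for $R^f_T$, so both apply under either definition.

Hoang et al. assume $f\ge0$, which is stronger than $v(f)\ge0$. Only the lower bound in Theorem 3 uses objectives that may take negative values.

## 4 Method

Our algorithm keeps the two phases of Hoang et al. Its exploration phase, however, eliminates individual actions and uses one experiment for all control sets. For a positive operator $W$ and a distribution $\pi$ on actions, define

$$u_W(a)^2=\langle\phi_a,(I+W)^{-1}\phi_a\rangle,\qquad u_W=\max_au_W(a),\qquad V_\pi=\int\phi_a\otimes\phi_a\,d\pi .$$

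By Cauchy–Schwarz,

$$u_W(a)=\sup\{\bar g(a):\|g\|^2+\langle g,Wg\rangle\le1\}. \tag{2}$$

Fix a finite grid $\mathcal G$ of actions such that every $(i,z)$ has some $(i,z')\in\mathcal G$ with $\|\phi_{(i,z)}-\phi_{(i,z')}\|\le1/T$. If $x\mapsto k_x$ is Hölder continuous, as it is for Matérn and SE kernels, we can take $\log|\mathcal G|=O(\log m+s\log T)$. The notation $\tilde O$ hides this factor. Let $K$ be the smallest odd integer with $K\ge8\log(2T|\mathcal G|/\delta)$, and let $\beta=B+2\sqrt{B^2+\sigma^2}$.

**Algorithm 1.** The inputs are a power of two $\tau$ and a mode, active or passive. Start with $S=\mathcal G$.

*Exploration phase.* Run the following batch for $N=1,2,4,\dots,\tau$ in active mode, or only for $N=\tau$ in passive mode.

1. Play $KN$ rounds.
   - *Active mode.* Draw the actions i.i.d. from a distribution $\pi$ on $S$ that maximizes $\log\det(I+NV_\pi)$. Let $\mu$ be the law of the resulting query.
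   - *Passive mode.* Choose $i_t\in[m]$ by the cost rule, and draw each controlled variable $\ell$ independently from $\mathcal P_\ell$. Let $\mu=\mathcal P$.
2. Split the batch into $K$ blocks of $N$ rounds. For $a\in S$, put $w_a=(I+N\Sigma_\mu)^{-1}\phi_a$. Let $\hat f(a)$ be the median of the $K$ block sums $\sum_tw_a(x_t)y_t$.
3. Put $\varepsilon=\beta\max_{a\in S}u_{N\Sigma_\mu}(a)$. Unless the result is empty, replace $S$ by
$$\Big\{a\in S:\ \hat f(a)+\varepsilon+B/T\ge(1-\alpha)\big(\max_{a'\in S}\hat f(a')-\varepsilon\big)\Big\}.$$

*Exploitation phase.* In each remaining round, apply the cost rule to the sets that have an action in $S$. Play any action of $S$ that belongs to the selected set.

Active exploration loses little quality, because it plays only actions that may still be acceptable. Passive exploration incurs little extra cost. Its queries have law $\mathcal P$ whichever set is chosen, so the choice of set can be left to the cost rule.

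## 5 Main theorem

The two modes are governed by

$$D_N=\sup_\pi\operatorname{df}(NV_\pi)\qquad\text{and}\qquad\rho_N=u_{N\Sigma_{\mathcal P}} .$$

Lemma 6 shows that $D_N\le6\gamma_N$ always holds. Lemma 9 shows that $D_N$ can be polynomially smaller than $\gamma_N$.

**Theorem 1.** *Suppose $2K\tau\le T$, and put*
$$\Psi_T=m+\min\Big\{\sqrt{2mT\Lambda},\ \sum_{i:\Delta_i>0}\frac{2\Lambda}{\Delta_i}\Big\}.$$
*In active mode, with probability at least $1-\delta$,*
$$R^{f,+}_T\le14\beta T\sqrt{D_\tau/\tau}+2B(K+1),\qquad R^c_T\le2K\tau+\Psi_T .$$
*In passive mode, with probability at least $1-\delta$,*
$$R^{f,+}_T\le4\beta T\rho_\tau+2B(K\tau+1),\qquad R^c_T\le\Psi_T .$$

Compared with (1), the active quality bound drops the terms $m\tau$ and $\gamma_T\sqrt T$ and the factor $\sqrt{\gamma_{m\tau}}$. In the cost bound, $m\tau$ becomes $K\tau$ and $T/\sqrt\tau$ becomes $\sqrt{mT}$. For Hölder kernels, both regrets can therefore be made sublinear whenever $\gamma_N=o(N)$. In passive mode with fixed mean costs, the cost regret is $O(\log T)$, even if a set lies exactly on the acceptance threshold.

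Hoang et al. also treat instances in which the unacceptable sets are separated from the threshold. Their cost bound remains at least $T^{2/3}$ in that case. We obtain the following.

**Corollary 2.** *Suppose $2K\tau\le T$ and $\max_z\bar f(i,z)\le(1-\alpha)v(f)-\tilde\epsilon$ for all $i\notin\mathcal C_*$, where $\tilde\epsilon>4\beta\sqrt{D_\tau/\tau}+2B/T$. Use active mode with one change. During exploitation, each set chooses its actions by its own copy of active exploration, run on its own grid actions with tolerance $0$ and no upper limit on $N$. Then, with probability at least $1-\delta$,*
$$R^{f,+}_T=O\big(\beta\sqrt{mKTD_T}+BmK\big),\qquad R^c_T\le2K\tau+\Psi_T .$$

Without such a gap, the active trade-off cannot be improved in general.

**Theorem 3.** *Let $k$ be arbitrary. Suppose that $\emptyset$ is a control set and every $\mathcal P_\ell$ is a point mass. Let $n\le(1-\alpha)^2T/128$ be a positive integer with $D_n\ge2$. If $(Q,n)$ is achievable, then*
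$$Q\ge\frac{1-\alpha}{4}\min\{B,\sigma/2\}\;T\sqrt{D_n/n}.$$

Taking $\tau$ of order $n$ in Theorem 1 matches this up to a constant factor in quality. The cost is larger by a factor $O(K)$, plus the term $\Psi_T$ for learning the costs. If $[d]$ is also a control set, then $D_n$ is within a logarithmic factor of $\gamma_n$.

When the random inputs cover the domain, passive exploration changes the answer. We call a problem *regular* if the following three conditions hold:

- At least two control sets are nonempty.
- Each $\mathcal P_\ell$ has a density on $[0,1]$ that is bounded above and away from zero.
- Either $k$ is Matérn-$\nu$, or $k$ is SE and $\alpha>0$.

For regular problems, define

$$\text{Matérn: }\ \kappa=\frac12-\frac{s}{4\nu+2d},\ \ \lambda_T=(\log T)^{\kappa};\qquad\text{SE: }\ \kappa=\frac12,\ \ \lambda_T=(\log T)^{s+1/2}.$$

**Theorem 4.** *Every regular problem has a constant $\zeta>0$ such that the following hold for all $T\ge m$ and $(Q,C)\in[1,T]^2$.*

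*(a) Algorithm 1 achieves $(Q,C)$ if*
$$C\ge\zeta^{-1}\sqrt{mT\log T}\qquad\text{and}\qquad Q\,(Q+C)^\kappa\ge\zeta^{-1}T\lambda_T .$$

*(b) If $(Q,C)$ is achievable and $Q+C\le\zeta T$, then*
$$C\ge\tfrac1{16}\sqrt{(m-1)T}\qquad\text{and}\qquad Q\,(Q+C)^\kappa\ge\zeta T .$$

*Part (b) holds even if only nonnegative objectives are allowed. Its second inequality holds even if the costs are revealed to the learner.*

Up to logarithms, the minimax value of $\max\{R^f_T,R^c_T\}$ is thus $T^{1/(1+\kappa)}$, and it is attained with cost regret only $\sqrt T$. Raising the cost exponent from $1/2$ to $1/(1+\kappa)$ does not improve the quality exponent. Beyond that point, cost regret $T^q$ buys quality regret $T^{1-\kappa q}$.

**Practical Considerations.** The quantities $D_\tau$ and $\rho_\tau$ do not depend on $f$ or on the costs, so the mode and $\tau$ can be chosen in advance. For a regular problem, passive mode is the right choice when the allowed cost regret is smaller than the allowed quality regret. Our guarantees are statistical. The grid is exponential in $s$, and we have not optimized the running time.

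## 6 Examples

We report no experiments. The table gives the exponents of $T$ for regular problems when each method is tuned to minimize the larger of its two regrets.

| Kernel | Bound (1), both regrets | Our quality regret | Our cost regret |
|---|---|---|---|
| SE | $2/3$ | $2/3$ | $1/2$ |
| Matérn-$\nu$ | $\min\{1,\frac{4\nu+2d}{6\nu+d}\}$ | $\frac{4\nu+2d}{6\nu+3d-s}$ | $1/2$ |

The airfoil benchmark of Hoang et al. has $d=5$, $s=2$ and truncated normal inputs. With a Matérn-$5/2$ kernel, (1) gives no sublinear quality bound for this control structure. Theorem 4 gives quality regret $\tilde O(T^{5/7})$ with cost regret $\tilde O(\sqrt T)$, and this pair of exponents is Pareto optimal.

## 7 Related work

Hayashi et al. (2022) studied BO with partially specified queries and no costs. Tay et al. (2023) added known costs and showed that cheap control sets can help exploration. Observational samples play a similar role in causal bandits (Lattimore et al. 2016; Nair et al. 2021). Our passive mode builds on this idea, and Theorem 4 determines how far it goes.

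The two regrets originate in bandits with cost subsidy. For $m$ independent arms, Sinha et al. (2021) showed that the minimax sum of the regrets has order $m^{1/3}T^{2/3}$ up to logarithms, with clipped quality regret. Our lower bounds borrow their device of placing a cheap arm exactly on the threshold. In addition, we must control both the information that the cheap set reveals and the cancellation in $R^f_T$. Juneja et al. (2025, 2026) give instance-dependent bounds for finitely many arms with known costs.

Several of our tools come from kernel bandits. The estimator and the regularized design are adapted from Camilleri et al. (2021). Mason et al. (2022) use them for elimination against a threshold defined relative to the maximum. Oliveira et al. (2019) use mean embeddings for random inputs, and Hu and Simchi-Levi (2026) observe in reinforcement learning that averaging acts like extra smoothness. Lower bounds from hidden bumps follow Scarlett et al. (2017).

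Ma and Scarlett (2026) prove an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound on ordinary regret for general kernels. The hard function in Theorem 3 has the same form as theirs. We build it from the learner's own design, which lets the bound depend on the number of paid rounds.

## 8 Conclusion

We improved the regret bounds for BOCVS with unknown costs and identified the optimal trade-off between quality and cost for all regular problems. The logarithmic gaps in Theorem 4 remain open, as does the frontier for the SE kernel with $\alpha=0$.

## Appendix A: Theoretical Proof

Below, $\lesssim$ hides constants that depend only on $k,d,B,\sigma,\alpha,\mathcal P$ and the control sets. We use three published facts.

- **(F1)** For the Matérn-$\nu$ kernel, $\mathcal H$ is the restriction of the Sobolev space $H^r(\mathbb R^d)$ to $\mathcal X$, with equivalent norms, where $r=\nu+d/2$ (Wendland 2005, Chapter 10). In this notation $\kappa=\frac12-\frac s{4r}$.
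- **(F2)** On $[0,1]^j$ with $r>j/2$, we have $\|G\|_\infty\lesssim\|G\|_{L^2}^{1-j/(2r)}\|G\|_{H^r}^{j/(2r)}$ (Gagliardo–Nirenberg; see Brezis and Mironescu 2019).
- **(F3)** For the SE kernel, $\mathcal H$ contains $p(x)e^{-|x|^2/(2l^2)}$ for every polynomial $p$ (Steinwart et al. 2006). By the Weierstrass theorem, these functions are dense in $C(\mathcal X)$.

### A.1 Lemmas

**Lemma 5.** *Given the history before a batch, each $a\in S$ satisfies $|\hat f(a)-\bar f(a)|\le\varepsilon$ with probability at least $1-e^{-K/8}$.*

*Proof.* In both modes, each query of the batch has law $\mu$ given all earlier rounds. Hence the pairs $(x_t,y_t)$ in the batch are i.i.d. Write $u=u_{N\Sigma_\mu}(a)$. The identity $(I+N\Sigma_\mu)w_a=\phi_a$ gives
$$\|w_a\|^2+N\int w_a^2\,d\mu=u^2 .$$
A block sum has mean $N\langle\Sigma_\mu w_a,f\rangle=\bar f(a)-\langle w_a,f\rangle$, so its bias is at most $Bu$. Since $|f|\le B$, its variance is at most $N(B^2+\sigma^2)\int w_a^2\,d\mu\le(B^2+\sigma^2)u^2$.

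By Chebyshev's inequality, a block sum misses $\bar f(a)$ by more than $\beta u$ with probability at most $1/4$. The median does so only if at least half of the blocks do. Hoeffding's inequality bounds that probability by $e^{-K/8}$. ∎

**Lemma 6.**

*(a) In an active batch, $\varepsilon\le\beta\sqrt{D_N/N}$.*

*(b) For every positive trace-class $W$, we have $D_N\le Nu_W^2+\operatorname{df}(W)$.*

*(c) $D_N\le6\gamma_N$. If $[d]$ is a control set, then also $2\gamma_N\le(1+\log(1+N))D_N$.*

*Proof.* (a) We use the argument of Kiefer and Wolfowitz (1960). The derivative of $\log\det(I+NV_\pi)$ toward the point mass at $a\in S$ is $Nu_{NV_\pi}(a)^2-\operatorname{df}(NV_\pi)$. At the maximizer it is nonpositive. Jensen's inequality gives $\Sigma_\mu\succeq V_\pi$. Hence $u_{N\Sigma_\mu}(a)^2\le u_{NV_\pi}(a)^2\le D_N/N$.

(b) For every $\pi$,
$$\operatorname{df}(NV_\pi)\le\operatorname{df}(NV_\pi+W)\le\operatorname{tr}\big((NV_\pi+W)(I+W)^{-1}\big)\le Nu_W^2+\operatorname{df}(W).$$

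(c) Choose $x_1,\dots,x_N$ in turn, each maximizing the current posterior variance. Call these variances $\sigma_1^2,\dots,\sigma_N^2\le1$. Let $W=\sum_jk_{x_j}\otimes k_{x_j}$, and let $\sigma_*^2\le\min_j\sigma_j^2$ be the largest final posterior variance. Then
$$2\gamma_N\ge\log\det(I+W)=\sum_j\log(1+\sigma_j^2)\ge N\sigma_*^2\log2 .$$
Moreover $\operatorname{df}(W)\le N\sigma_*^2$, and $u_W\le\sigma_*$ by Jensen's inequality. Part (b) gives $D_N\le2N\sigma_*^2\le6\gamma_N$.

For the last claim, apply $\log(1+y)\le(1+\log(1+N))\frac y{1+y}$, valid on $[0,N]$, to the eigenvalues of a design that attains $\gamma_N$. ∎

**Lemma 7.** *Suppose the bound of Lemma 5 holds for all $a\in S$ in all batches. Then after each batch, $S$ contains an action of every acceptable set, and every $a\in S$ satisfies*
$$(1-\alpha)v(f)-\bar f(a)\le4\varepsilon+2B/T .$$

*Proof.* Let $S_*=\{a\in\mathcal G:\bar f(a)\ge(1-\alpha)v(f)-B/T\}$. It contains an action of every acceptable set. Since $v(f)\ge0$, it also contains an action of value at least $v(f)-B/T$.

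Suppose $S_*\subseteq S$ before a batch. Then
$$v(f)-B/T-2\varepsilon\le\max_{S}\hat f-\varepsilon\le v(f).$$
By the right inequality, every $a\in S_*$ passes the test in step 3. So $S_*\subseteq S$ persists by induction. By the left inequality, every action that passes satisfies
$$\bar f(a)+2\varepsilon+B/T\ge(1-\alpha)\big(v(f)-B/T-2\varepsilon\big).$$
This gives the claim. ∎

**Lemma 8.** *With probability at least $1-\delta/2$, the rounds in which the cost rule is applied to a list containing $i^*$ contribute at most $\Psi_T$ to $R^c_T$.*

*Proof.* By Hoeffding's inequality, with this probability the average of the first $j$ costs of set $i$ is within $\sqrt{\Lambda/(2j)}$ of $c_i$, for all $i\le m$ and $j\le T$. The index of $i^*$ is then at most $c_{i^*}$.

So in such a round, a set with $\Delta_i>0$ is selected only if $T_i\le2\Lambda/\Delta_i^2$. Its number $N_i$ of such selections is at most $1+2\Lambda/\Delta_i^2$. Therefore
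$$\Delta_iN_i\le1+\min\{\sqrt{2\Lambda N_i},\ 2\Lambda/\Delta_i\}.$$
Sum over $i$ and use $\sum_i\sqrt{N_i}\le\sqrt{mT}$. ∎

**Lemma 9.** *In a regular problem, $\rho_N\lesssim e_N$ and $\sqrt{D_N/N}\lesssim e_N$. Here $e_N=N^{-\kappa}$ for Matérn kernels and $e_N=N^{-1/2}\log^s(eN)$ for the SE kernel.*

*Proof.* We first show that, for each set $i$,
$$\|g\|^2+N\int\bar g(i,z)^2\,dz\le1\quad\Longrightarrow\quad\sup_z|\bar g(i,z)|\lesssim e_N. \tag{3}$$
Put $j=|\mathcal I_i|$. If $j=0$, the integral is a single value and (3) is immediate. Assume $j\ge1$.

*Matérn kernel.* By (F1), $g$ has an extension $\tilde g$ with $\|\tilde g\|_{H^r(\mathbb R^d)}\lesssim1$. Let $p$ be the density of the uncontrolled variables. Define $G(z)=\int\tilde g(z,y)p(y)\,dy$, with $G=\tilde g$ if $j=d$. The Minkowski and Cauchy–Schwarz inequalities and Plancherel's theorem give
$$\|G\|_{H^r(\mathbb R^j)}\le\|p\|_{L^2}\Big(\int\|\tilde g(\cdot,y)\|_{H^r(\mathbb R^j)}^2\,dy\Big)^{1/2}\lesssim1 .$$
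On the cube, $G=\bar g(i,\cdot)$ has $L^2$ norm at most $N^{-1/2}$. So (F2) gives $\|G\|_\infty\lesssim N^{-1/2+j/(4r)}\le N^{-\kappa}$.

*SE kernel.* By the reproducing property, the $q$-th derivative of $g$ in a unit direction is at most $l^{-q}\sqrt{(2q-1)!!}$ in absolute value. So the Taylor polynomial of degree $q-1$ at the origin has error at most $(2d/l^2)^{q/2}/\sqrt{q!}$ on $\mathcal X$. This is at most $N^{-1/2}$ for some $q\lesssim\log(eN)$.

Averaging over the uncontrolled variables gives a polynomial $G(z)$ of degree less than $q$ that is uniformly within $N^{-1/2}$ of $\bar g(i,\cdot)$. The orthonormal Legendre polynomial of degree $h$ on $[0,1]$ is bounded by $\sqrt{2h+1}$, and $\sum_{h<q}(2h+1)=q^2$. Hence $\|G\|_\infty\le q^j\|G\|_{L^2}\le2q^jN^{-1/2}$. This proves (3).

Jensen's inequality and the lower bound on the densities give $\int\bar g(i,z)^2dz\lesssim\int g^2d\mathcal P$. So (2) and (3) imply $\rho_N\lesssim e_N$.

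Finally, let $W=N\sum_i\int\phi_{(i,z)}\otimes\phi_{(i,z)}\,dz$. By (2) and (3), $u_W\lesssim e_N$. Since $\operatorname{df}(W)\le mNu_W^2$, Lemma 6(b) gives $D_N\lesssim Ne_N^2$. ∎

**Lemma 10.** *Fix an algorithm, the cost laws, and $\mathcal N(0,\sigma^2)$ noise. Let $J_t\in\{0,1\}$ be a function of $a_1,\dots,a_t$. Let $E$ be a set of action sequences on which every $J_t$ equals $1$. Then*
$$\Pr\nolimits_{f+g}(E)\ge\Pr\nolimits_f(E)-\frac1{2\sigma}\Big(\mathbb E_f\sum_tJ_t\,g(x_t)^2\Big)^{1/2}.$$

*Proof.* Consider the environment that returns $f(x_t)+J_tg(x_t)+\xi_t$. It gives $E$ the same probability as $f+g$ does. By the chain rule, the Kullback–Leibler divergence from $\Pr_f$ to its law is $\frac1{2\sigma^2}\mathbb E_f\sum_tJ_tg(x_t)^2$. Apply Pinsker's inequality. ∎

The last lemma builds the hard objectives for regular problems. Number the sets so that $|\mathcal I_2|=s$ and $\mathcal I_1\ne\emptyset$. Since $\mathcal I_2\not\subseteq\mathcal I_1$, we can fix coordinates $\ell\in\mathcal I_2\setminus\mathcal I_1$ and $\ell'\in\mathcal I_1$. Set 1 will be the cheap set. Property (iii) below says that it gains information only by giving up quality.

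**Lemma 11.** *A regular problem has a function $h\in\mathcal H$ and a constant $A\ge1$ with the following property. For every real $n\ge1$ there are $M\ge n^{1-2\kappa}$ functions $g_1,\dots,g_M\in\mathcal H$ such that, with*
$$\Gamma(a)=1-\alpha-\bar h(a),\qquad\iota(a)=\sum_j\mathbb E\,g_j(X_a)^2,$$

*(i) $v(h)=1$ and $\min_z\Gamma(1,z)=0$;*

*(ii) $h+\eta g_j\ge0$ and $v(h+\eta g_j)\ge1+\eta/A$ for $0\le\eta\le1/A$;*

*(iii) $\iota(a)\le A$ for all $a$, and $\iota(1,z)\le A\,\Gamma(1,z)$ for all $z$;*

*(iv) $\|h\|\le A$ and $\|g_j\|\le An^\kappa$.*

*Proof for Matérn kernels.* Choose smooth compactly supported functions $\omega,\chi:\mathbb R\to[0,1]$ such that:

- $\omega=1$ on an interval $U\subset[0,\frac12]$ of positive length, and $p:=\mathbb E\,\omega(X_\ell)\le(1-\alpha)/2$;
- $\chi=1$ on $[0,\frac12]$, and $\chi(1)=0$.

Define
$$h(x)=\omega(x_\ell)+\frac{1-\alpha-p}{1-p}\,\big(1-\omega(x_\ell)\big)\big(1-\chi(x_{\ell'})\big).$$
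This function is smooth, so it lies in $\mathcal H$. It takes values in $[0,1]$, and $\bar h(2,z)=1$ for $z\in U^s$. Also
$$\Gamma(1,z)=(1-\alpha-p)\,\chi(z_{\ell'}). \tag{4}$$
This proves (i).

Split $U^s$ into $M=q^s$ equal cubes with centers $z_j$, where $q=\lceil n^{1/(2r)}\rceil$. Then $M\ge n^{s/(2r)}=n^{1-2\kappa}$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^s$ with $0\le\psi\le\psi(0)=1$. Put
$$\psi_j(z)=\psi\big(q(z-z_j)/|U|\big),\qquad g_j(x)=\psi_j(x_{\mathcal I_2})\,\chi(x_{\ell'}).$$
We have $g_j\ge0$. The value $\bar g_j(2,z_j)$ equals $1$ if $\ell'\in\mathcal I_2$, and equals $\mathbb E\,\chi(X_{\ell'})>0$ otherwise. This gives (ii). The supports are disjoint, so $\sum_jg_j(x)^2\le\chi(x_{\ell'})$. With (4), this gives (iii).

By scaling, $\|\psi_j\|_{H^r(\mathbb R^s)}\lesssim q^{r-s/2}\lesssim n^\kappa$. To extend $g_j$ to $\mathbb R^d$, tensor $\psi_j$ with a fixed smooth cutoff in the other variables and multiply by $\chi(x_{\ell'})$. Both operations are bounded in $H^r$, so (F1) gives (iv).

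*Proof for the SE kernel.* Here $M=1$ suffices. By (F3), choose $h_0\in\mathcal H$ with $1-\alpha/2\le h_0\le1$. Let $z^\circ$ maximize $\bar h_0(1,\cdot)$, and put $F_*=\bar h_0(1,z^\circ)/(1-\alpha)$. Since $\alpha>0$, we have $1<F_*\le1/(1-\alpha)$. Define
$$\chi(x)=(x_{\ell'}-z^\circ_{\ell'})^2\prod_{j\ne\ell}e^{-x_j^2/(2l^2)},\qquad\chi_0=\max_z\mathbb E\,\chi(X_{(2,z)})>0,\qquad t_1=\frac1{(1-\alpha)\chi_0}.$$
The function $\chi$ takes values in $[0,1]$ and does not depend on $x_\ell$.

Next choose $\omega(y)$ of the form polynomial times $e^{-y^2/(2l^2)}$ such that, on $[0,1]$,
$$\omega\ge-\frac1{4t_1},\qquad\max\omega\ge1,\qquad p:=\mathbb E\,\omega(X_\ell)<0 .$$
To obtain it, uniformly approximate a continuous function that equals $-1/(8t_1)$ outside a sufficiently narrow spike of height $2$. By (F3), $g(x)=\omega(x_\ell)\chi(x)$ lies in $\mathcal H$.

The function $F(t)=v(h_0+tg)$ is convex and continuous. It satisfies $F(0)\le1<F_*$. Playing set 2 with $z_\ell$ at the maximizer of $\omega$ shows that $F(t_1)\ge t_1\chi_0\ge F_*$. So $F(t_0)=F_*$ for some $t_0\in(0,t_1]$. Take $h=(h_0+t_0g)/F_*$ and $g_1=g$, so that $v(h)=1$.

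Because $\ell\notin\mathcal I_1$, independence gives $\bar g(1,z)=p\,\mathbb E\,\chi(X_{(1,z)})$. Therefore
$$\Gamma(1,z)\ge\frac{t_0|p|}{F_*}\,\mathbb E\,\chi(X_{(1,z)}),\qquad\Gamma(1,z^\circ)=0 .$$
This proves (i). Since $g^2\le\|\omega\|_\infty^2\chi$, it also proves (iii).

For (ii), note that $h+\eta g=(h_0+(t_0+\eta F_*)g)/F_*$, and that $h_0+tg\ge0$ for $0\le t\le2t_1$. Convexity of $F$ gives $v(h+\eta g)\ge1+\eta(F_*-1)/t_0$. Finally, (iv) holds because $h$ and $g$ do not depend on $n$. ∎

### A.2 Proof of Theorem 1

There are at most $T$ batches. By Lemma 5 and the choice of $K$, the hypothesis of Lemma 7 holds with probability at least $1-\delta/2$. We work on this event and on the event of Lemma 8. Every round has quality regret at most $2B$. The terms $2B/T$ from Lemma 7 add at most $2B$ in total, and we omit them below.

**Phase 1.** In active mode, the first batch contributes at most $2BK$ to $R^{f,+}_T$. The batch with parameter $2N$ plays only survivors of the batch with parameter $N$. By Lemmas 6(a) and 7, the later batches contribute at most
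$$\sum_{N=1,2,4,\dots,\tau/2}2KN\cdot4\beta\sqrt{D_N/N}\le20K\beta\sqrt{\tau D_\tau}\le10\beta T\sqrt{D_\tau/\tau}. \tag{5}$$
This phase has fewer than $2K\tau$ rounds, so its cost regret is at most $2K\tau$.

In passive mode, the phase has quality regret at most $2BK\tau$. Each of its rounds applies the cost rule to $[m]$, which contains $i^*$.

**Phase 2.** By Lemma 7, each round has quality regret at most $4\beta\sqrt{D_\tau/\tau}$ in active mode and at most $4\beta\rho_\tau$ in passive mode. The same lemma shows that $i^*$ is always a candidate. By Lemma 8, all rounds that use the cost rule, in either phase, contribute at most $\Psi_T$ to $R^c_T$. Adding the two phases proves the theorem. ∎

### A.3 Proof of Corollary 2

Given the exploration phase and all cost samples, the sequence of sets chosen during exploitation is fixed. Lemma 5 therefore applies to every batch that a copy completes. There are at most $T$ completed batches overall, so the same union bound holds. The cost bound is unchanged.

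By Lemma 7 and the gap condition, only acceptable sets survive exploration. Suppose such a set $i$ is played $N_i$ times during exploitation. Lemma 7, applied to its copy, bounds the loss relative to $\max_z\bar f(i,z)\ge(1-\alpha)v(f)$. Each completed batch of the copy has $N\le N_i/K$. Summing over powers of two, the copy contributes at most
$$2BK+\frac{2BN_i}T+\sum_{N\le N_i/K}8K\beta\sqrt{ND_N}\le2BK+\frac{2BN_i}T+28\beta\sqrt{KN_iD_T}.$$
Now sum over $i$ and add the exploration phase. By (5), its batches after the first contribute at most $15\beta\sqrt{KTD_T}$. ∎

### A.4 Proof of Theorem 3

Fix an algorithm that achieves $(Q,n)$. Use Gaussian noise, cost $0$ for the empty set, and cost $1$ for all other sets. Let $a_0$ be the only action of the empty set. Let $J_t$ indicate that at most $n$ of $a_1,\dots,a_t$ differ from $a_0$. Under $f=0$ every set is acceptable, so $\Pr_0(J_T=1)\ge3/4$.

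Define $W=\mathbb E_0\sum_tJ_t\,\phi_{a_t}\otimes\phi_{a_t}$. Write $W=W_1+N_0\,\phi_{a_0}\otimes\phi_{a_0}$, where $W_1$ collects the other actions, whose total weight is at most $n$. Then
$$\operatorname{df}(W)\le nu_W^2+N_0u_W(a_0)^2\le nu_W^2+1 .$$
The last step uses $W\succeq N_0\,\phi_{a_0}\otimes\phi_{a_0}$. Lemma 6(b) gives $D_n\le2nu_W^2+1$. Since $D_n\ge2$, it follows that $u_W\ge\frac12\sqrt{D_n/n}$.

Let $a^\circ$ attain $u_W$, and let $b=\min\{B,\sigma/2\}$. Put
$$g=b\,(I+W)^{-1}\phi_{a^\circ}/u_W .$$
Then $\|g\|^2+\langle g,Wg\rangle=b^2$ and $v(g)\ge bu_W>0$, so $g$ is admissible. Queries are determined by the actions, so $g(x_t)=\bar g(a_t)$ and $\mathbb E_0\sum_tJ_tg(x_t)^2\le b^2$. By Markov's inequality, the event
$$E=\Big\{J_T=1,\ \sum_t\bar g(a_t)^2\le16b^2\Big\}$$
has $\Pr_0(E)\ge11/16$. Lemma 10 gives $\Pr_g(E)\ge7/16>1/4$.

Hence some sequence in $E$ has quality regret at most $Q$ under $g$. Applying Cauchy–Schwarz to that sequence,
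$$Q\ge(1-\alpha)Tbu_W-4b\sqrt T .$$
The assumptions give $(1-\alpha)Tu_W\ge(1-\alpha)T/\sqrt{2n}\ge8\sqrt T$. Thus $Q\ge\frac12(1-\alpha)Tbu_W$, and the theorem follows. ∎

### A.5 Proof of Theorem 4

**Part (a).** Take $\delta=1/4$, so that $K\lesssim\log T$. Let $n=\max\{Q,C\}$, and let $\tau$ be the largest power of two with $4(B+1)K\tau\le n$. For small $\zeta$, the assumption on $C$ ensures that $\tau$ exists and that $\Psi_T\le C/2$. Moreover $2K\tau\le T$, and
$$K\le T/\tau\le Te_\tau\lesssim Tn^{-\kappa}\lambda_T\lesssim\zeta Q .$$
If $C\ge Q$, use active mode, where $2K\tau\le C/2$. If $C<Q$, use passive mode, where $2BK\tau\le Q/2$. In both cases, Theorem 1 and Lemma 9 give $R^{f,+}_T\le Q$ and $R^c_T\le C$ for small $\zeta$.

**Part (b), first inequality.** This is the standard bandit argument (Lattimore and Szepesvári 2020, Chapter 15). Take $f=0$, so that every set is acceptable. Let $\Delta=\frac18\sqrt{(m-1)/T}$. Use Bernoulli costs with mean $\frac12-\Delta$ for set 1 and mean $\frac12$ for the others. Some set $i\ne1$ is played at most $T/(m-1)$ times in expectation. Form a second instance by lowering $c_i$ to $\frac12-2\Delta$.

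The divergence between the two instances is at most $16\Delta^2T/(m-1)=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

Suppose $C<\Delta T/2$. Then the event that set 1 is played more than $T/2$ times has probability at least $3/4$ in the first instance and at most $1/4$ in the second. This is a contradiction.

**Part (b), second inequality.** Put $n=Q+C\le\zeta T$, and suppose for contradiction that $Qn^\kappa<\zeta T$. Use Gaussian noise, cost $0$ for set 1, and cost $1$ for all other sets. With the objects of Lemma 11, define
$$\theta_0=\min\Big\{1,\frac B{2A}\Big\},\quad\theta=\frac{\theta_0Q}n,\quad\epsilon=\frac{4AQ}{(1-\alpha)T},\quad f_0=\theta h,\quad f_j=f_0+\epsilon g_j .$$
We have $\|f_0\|\le B/2$, $\epsilon\|g_j\|\lesssim Qn^\kappa/T<\zeta$, and $\epsilon/\theta\lesssim n/T\le\zeta$. For small $\zeta$, properties (ii) and (iv) therefore make all these objectives nonnegative with norm at most $B$.

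*Step 1: small regret limits the information.* Let $E$ be the set of action sequences with $R^f_T\le Q$ and $R^c_T\le C$ under $f_0$. Then $\Pr_{f_0}(E)\ge3/4$.

By (i), set 1 is acceptable under $f_0$, so a sequence in $E$ has at most $C$ rounds with $i_t\ne1$. Also $\Gamma\ge0$ on the actions of set 1, and $\Gamma\ge-1$ on all actions. Under $f_0$ we have $R^f_T=\theta\sum_t\Gamma(a_t)$. Hence, on $E$,
$$\sum_t\Gamma(a_t)\ge-C,\qquad\sum_{t:i_t=1}\Gamma(a_t)\le Q/\theta+C .$$
By (iii), it follows that on $E$,
$$\sum_t\iota(a_t)\le A(Q/\theta+2C)\le L:=3An/\theta_0. \tag{6}$$

*Step 2: some alternative goes undetected.* Let $J_t$ indicate that $\sum_{t'\le t}\iota(a_{t'})\le L$. By (6), every $J_t$ equals $1$ on $E$. Moreover,
$$\sum_j\mathbb E_{f_0}\sum_tJ_t\,g_j(x_t)^2=\mathbb E_{f_0}\sum_tJ_t\,\iota(a_t)\le L .$$
Choose a $j$ whose term is at most $L/M$. Since $M\ge n^{1-2\kappa}$, we have $\epsilon\sqrt{L/M}\lesssim Qn^\kappa/T<\zeta$. For small $\zeta$, Lemma 10 gives $\Pr_{f_j}(E)>1/4$.

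*Step 3: that alternative has large regret.* By (ii), $v(f_j)\ge\theta+\epsilon/A$. On $E$, Cauchy–Schwarz and (6) give $\sum_t\bar g_j(a_t)\le\sqrt{TL}$. So under $f_j$, every sequence in $E$ satisfies
$$R^f_T\ge\frac{(1-\alpha)\epsilon T}A+\theta\sum_t\Gamma(a_t)-\epsilon\sqrt{TL}\ge4Q-\theta C-\epsilon\sqrt{TL}.$$
Here $\theta C\le Q$, and $\epsilon\sqrt{TL}\lesssim Q\sqrt{n/T}\le Q\sqrt\zeta$. For small $\zeta$, we get $R^f_T\ge2Q$ with probability greater than $1/4$ under $f_j$. This contradicts achievability. ∎
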